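\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{exmp}{Example}

\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\FF}{\mathbb F}
\newcommand{\bd}{\mathbf d}
\newcommand{\RS}{R_{\rm SBD}}
\newcommand{\head}[1]{\underline{\textbf{#1}}}

\title{The Exact Delivery Rate of Decentralized Caching with Distinct Cache Capacities under Uniform Random Placement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized coded caching is considered for a server with $N$ files and $K$ users with arbitrary cache capacities $M_1\le\cdots\le M_K<N$. For the standard placement, in which each user independently stores a uniformly random part of every file, the minimum delivery rate in the limit of large files is determined for all $N$ and $K$ and for every demand combination. The minimum is over all delivery codes, and it depends only on the smallest cache among the users requesting each file. In the worst case it equals $\sum_{i=1}^{\min\{N,K\}}\prod_{j=1}^{i}(1-M_j/N)$. It is attained by a new syndrome-based delivery scheme. For nonempty caches and $N\ge2$, this rate is strictly below the group-based rate of Mohammadi Amiri, Yang and G\"und\"uz whenever $K\ge N+3$. Combined with maximum distance separable (MDS) precoding of a suitable code rate, the scheme gives a strict improvement for all $K>N\ge 2$. Finally, it is shown that a decentralized uncoded placement can beat the above worst-case rate only if it is strictly worse than the standard placement for two users with some common cache capacity.
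\end{abstract}

\section{Introduction}
Storage at user devices allows a network to move traffic away from its busiest hours. In the model of Maddah-Ali and Niesen \cite{MN14}, the caches are filled in a \textit{placement phase}, before any request is known. In the \textit{delivery phase} the server answers all the requests with one broadcast message, whose length in units of files is the \textit{delivery rate}. In \textit{decentralized} caching \cite{MN15}, the users fill their caches independently of each other. The standard choice, which we call \textit{uniform random placement}, is for each user to store a uniformly random subset of the bits of every file.

For equal cache capacities, uncoded placement is well understood. Yu, Maddah-Ali and Avestimehr \cite{YMA} select one \textit{leader} among the users requesting each file, and omit the multicast messages that involve no leader. They show that this is optimal under uncoded placement in both the centralized and the decentralized settings; see also \cite{WTP} for the centralized converse. Wei and Ulukus \cite{WU} obtained lower decentralized rates by encoding each file with an MDS code before the random placement, an approach also studied in \cite{RMM}.

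Less is known for distinct cache capacities. Centralized schemes are designed in \cite{IZY,DY,AOJ}. In the decentralized setting, Wang, Li, Tian and Liu \cite{WLTL} zero-pad the multicast messages of \cite{MN15}, compute the resulting rate, and state its optimality for uniform random placement when there are at least as many files as users. With more users than files some requests must coincide. Mohammadi Amiri, Yang and G\"und\"uz \cite{AYG} exploit this in their group-based decentralized (GBD) scheme, which saves transmissions on the bits cached by at most one user. Their Theorem~1 is, to our knowledge, the best published worst-case rate for uniform random placement with general capacities and more users than files. Later work optimizes the cached fraction of each file while keeping the zero-padded delivery \cite{WCJ}, or applies a zero-padded version of \cite{YMA} to files of unequal size and popularity \cite{DD}. As we show below, zero-padding the scheme of \cite{YMA} is not optimal for distinct capacities, even in the worst case.

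In this paper we determine the optimal delivery rate under uniform random placement, for all cache capacities and every demand combination (Theorem~\ref{thm:main}). Once the user with the smallest cache among those requesting each file is served, all the others can be served at no further cost. The main new ingredient is the delivery code. It turns each requested file into a codeword along its own axis of a multidimensional array, adds these arrays, and transmits only the part of the sum that the parity checks leave undetermined. We combine this code with the placement of \cite{WU} to obtain lower rates (Theorem~\ref{thm:mds}), and we extend the worst-case converse to a wide class of decentralized uncoded placements (Theorem~\ref{thm:lb}). Leaders are borrowed from \cite{YMA}, and sending a syndrome to receivers with side information is a classical idea \cite{Wyner}. The converses rest on the acyclic index coding bound \cite{BBJK}, applied as in \cite{WTP,YMA}. We do not determine the optimal rate over unrestricted placements.

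Section~\ref{sec:model} describes the model. Section~\ref{sec:scheme} contains the scheme, its comparison with earlier work, and the lower bound. Section~\ref{sec:num} gives numerical values, and Section~\ref{sec:conc} concludes. The proofs are collected in the Appendices.

\textit{Notations:} We write $[i:j]=\{i,\dots,j\}$, which is empty if $i>j$. The size of a set or the length of a string is $|\cdot|$. Bitwise XOR is $\oplus$, and $\bar\oplus$ is XOR after appending zeros to the shorter arguments. For numbers $r_1,\dots,r_K$ and a set $\mathcal A\subseteq[1:K]$, the elementary symmetric polynomials are
\[
e_t(r_{\mathcal A})=\sum_{\cV\subseteq\mathcal A,\,|\cV|=t}\ \prod_{k\in\cV}r_k .
\]
Thus $e_0=1$, and $e_t=0$ if $t<0$ or $t>|\mathcal A|$.

\section{System Model}\label{sec:model}
A server holds $N$ independent files $W_1,\dots,W_N$, each made of $F$ independent uniform bits. It reaches users $U_1,\dots,U_K$ through an error-free shared link. User $U_k$ has a cache of $M_kF$ bits, where $0\le M_1\le\cdots\le M_K<N$. Throughout,
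\[
q_k=\frac{M_k}{N},\quad p_k=1-q_k,\quad P_i=\prod_{j=1}^ip_j,\quad J=\min\{N,K\}.
\]
The placement may use random choices. They are independent of the files and are known to all parties in the delivery phase. Given the demands $\bd=(d_1,\dots,d_K)\in[1:N]^K$, the server broadcasts a message $X$. User $U_k$ must recover $W_{d_k}$ from $X$, $\bd$ and its cache.

\begin{definition}
A decentralized uncoded placement $\cP$ specifies, for each $F$ and each capacity $M$, a distribution on the sets of at most $MF$ of the $NF$ bit positions of the library. Each user independently draws a set from the distribution for its capacity, and stores those bits. In uniform random placement, denoted by $\mathcal U$, a user of capacity $M$ stores a uniformly random set of $\lfloor MF/N\rfloor$ bits of each file, independently across files.
\end{definition}

\begin{definition}
Fix a placement $\cP$, coded or uncoded. A rate $R$ is achievable for $\bd$ if, for every $\varepsilon>0$ and all sufficiently large $F$, there are an encoder with a message of $\lfloor(R+\varepsilon)F\rfloor$ bits and decoders such that the probability that some user fails is at most $\varepsilon$. This probability is over the files and the placement. The smallest achievable rate is $R^*_{\cP}(\bd)$, and the optimal worst-case rate is
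\[
R^*_{\cP}(M_{[1:K]})=\max_{\bd}R^*_{\cP}(\bd).
\]
\end{definition}

Suppose that $\bd$ contains $L$ different files. The users split into \textit{groups} $\cG_1,\dots,\cG_L$ according to their requests. The \textit{leader} of $\cG_i$ is $\ell_i=\min\cG_i$, a user with the smallest cache in that group. We number the groups so that $\ell_1<\cdots<\ell_L$, and set
\[
\cN_i=[1:K]\setminus\{\ell_1,\dots,\ell_i\}.
\]

\section{The Syndrome-Based Delivery (SBD) Scheme}\label{sec:scheme}
We first present the scheme for uniform random placement, then apply it to MDS-coded placement, and finally give the lower bound. We denote by $W_{n,\cV}$ the bits of $W_n$ that are cached by the users in $\cV$ and by no other user. We call $|\cV|$ the \textit{level} of these bits.

\subsection{Uniform Random Placement}

\begin{exmp}\label{ex}
Let $N=2$, $K=4$, $M_{[1:4]}=(\frac23,\frac23,\frac23,1)$ and $\bd=(1,1,1,2)$. Consider level $2$, the first level on which the GBD scheme makes no saving, and ignore terms of order $o(F)$. For distinct $j,k\in[1:3]$, the subfile $W_{n,\{j,k\}}$ has $F/27$ bits, and $W_{n,\{j,4\}}$ has $2F/27$ bits. The zero-padded XORs of \cite{WLTL,AYG} use $7F/27$ bits on this level. The rule of \cite{YMA} removes none of them, because every set of three users contains a leader.

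Mark the two halves of a subfile by a superscript $c\in\{1,2\}$, and form
\begin{align*}
Y_{123}&=W_{1,\{1,2\}}\oplus W_{1,\{1,3\}}\oplus W_{1,\{2,3\}},\\
Y_{jk}^c&=\big(W^c_{1,\{j,4\}}\oplus W^c_{1,\{k,4\}}\big)\,\bar\oplus\,W^c_{2,\{j,k\}},
\end{align*}
for $1\le j<k\le3$. These seven strings of $F/27$ bits give every user its missing bits of level $2$. The contributions of $W_1$ to $(Y^c_{12},Y^c_{13},Y^c_{23})$ satisfy a parity check, and $W_2$ occupies only the first half of each string. The second half of $Y^c_{23}$ is therefore the XOR of the second halves of $Y^c_{12}$ and $Y^c_{13}$, and need not be sent. Thus $6F/27$ bits suffice.\qed
\end{exmp}

In general, all the groups have several users and the capacities vary within each group. The construction below gives each group its own parity checks in such a way that the checks of all the groups can be used together.

\head{Placement phase:} The users follow $\mathcal U$. With $r_k=q_k/p_k$, we have $r_1\le\cdots\le r_K$ and
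\begin{equation}\label{eq:lln}
\frac{|W_{n,\cV}|}{F}\ \longrightarrow\ \prod_{k\in\cV}q_k\prod_{k\notin\cV}p_k=P_K\prod_{k\in\cV}r_k
\end{equation}
in probability. Indeed, the probability that a given position lies in $W_{n,\cV}$ tends to the right-hand side, and the probability that two given positions both do tends to its square. Chebyshev's inequality then gives \eqref{eq:lln}.

\head{Delivery phase:} Each level $t\in[0:K-1]$ is delivered separately. Choose positive integers $a_1\le\cdots\le a_K$ and a common multiple $g$ of them. Appendix~\ref{app:main} takes the $a_k$ nearly proportional to the $r_k$. Let
\[
\Omega=[0:a_1]\times\cdots\times[0:a_K],
\]
and let $\FF$ be a field of size $2^m\ge|\Omega|$. An element $x\in\Omega$ is a \textit{cell}. Its \textit{support} is $\{k:x_k\neq0\}$, and its \textit{weight} is the size of its support. An \textit{array} is a map $\Omega\to\FF^g$.

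Exactly $\prod_{k\in\cV}a_k$ cells have support $\cV$, which matches the form of \eqref{eq:lln}. Level $t$ of the file requested by $\cG_i$ is written into an array $A_i$, with the subfile indexed by $\cV$ placed in the cells of support $\cV$. All remaining entries are zero. The delivery uses only the following two facts:
\begin{itemize}
\item each $A_i$ vanishes outside the cells of weight $t$;
\item $U_k$ knows $A_1(x),\dots,A_L(x)$ whenever $x_k\ne0$.
\end{itemize}

An \textit{$i$-line} is a set of cells obtained by fixing all the coordinates outside $\cG_i$. We identify it with $\Omega_i=\prod_{k\in\cG_i}[0:a_k]$. Let $\Omega_{i,s}$ be the set of elements of $\Omega_i$ with $s$ nonzero coordinates. For $k\in\cG_i$, let $n_{k,s}$ be the number of $v\in\Omega_{i,s}$ with $v_k\neq0$. For each $s\in[0:|\cG_i|]$, take a Reed--Solomon code over $\FF$ with coordinate set $\Omega_{i,s}$ and dimension $n_{\ell_i,s}$, which is the zero code when $s=0$. Any $n_{\ell_i,s}$ of its coordinates can be assigned freely, and they determine the codeword. Let $\mathcal C_i\subseteq\FF^{\Omega_i}$ be the direct sum of these codes. We define two linear operators on arrays.

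\textit{The encoder $E_i$} acts separately on each $i$-line and each of the $g$ components. It replaces a word in $\FF^{\Omega_i}$ by the unique codeword of $\mathcal C_i$ that agrees with it on $\{v:v_{\ell_i}\ne0\}$.

\textit{The shift $T_i$} takes the vector in each cell $x$ with $x_{\ell_i}=0$ and cuts it into $a_{\ell_i}$ pieces of
\[
h_i=g/a_{\ell_i}
\]
symbols. It writes the $c$-th piece, followed by $g-h_i$ zeros, into the cell obtained from $x$ by setting $x_{\ell_i}=c$. The output is zero in the cells with $x_{\ell_i}=0$. Note that $h_1\ge\cdots\ge h_L$.

The server runs Algorithm~\ref{alg}. The array $B_i$ is the syndrome of $A_i$ with respect to $\mathcal C_i$, and it is all that the users in $\cG_i$ need. Encoding it again along the $i$-lines lets each of them read it from the cells in which that user can cancel the other groups. The parity checks of the different groups commute, and this allows the server to omit all the remaining symbols of $Y$.

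\begin{algorithm}[t]
\caption{Syndrome-Based Delivery of Level $t$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Part 1}: Encoding the syndromes
\For{$i=1,\dots,L$}
\State $B_i=A_i-E_iA_i$
\State $Y_i=E_iT_iB_i$
\EndFor
\State $Y=Y_1+\cdots+Y_L$
\State \textbf{Part 2}: Transmission
\For{each cell $x$ of weight $t+1$ whose support contains a leader}
\State let $i$ be the least index with $x_{\ell_i}\ne0$
\State send the first $h_i$ symbols of $Y(x)$
\EndFor
\end{algorithmic}
\end{algorithm}

\head{Delivery rate analysis:} The following lemma, proved in Appendix~\ref{app:code}, is the core of the paper.

\begin{lemma}\label{lem:code}
Algorithm~\ref{alg} sends exactly $g\sum_{i=1}^Le_t(a_{\cN_i})$ symbols of $\FF$. For each $i$, every user in $\cG_i$ can recover $A_i$ from these symbols and its cache.
\end{lemma}

Summing over the levels leads to our main result. Its proof, including the converse, is in Appendix~\ref{app:main}.

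\begin{theorem}\label{thm:main}
For all $N$, $K$ and $0\le M_1\le\cdots\le M_K<N$, and for every demand combination $\bd$ with leaders $\ell_1<\cdots<\ell_L$, the optimal delivery rate under uniform random placement is
\begin{equation}\label{eq:perdemand}
R^*_{\mathcal U}(\bd)=\sum_{i=1}^{L}\prod_{j=1}^{i}\Big(1-\frac{M_{\ell_j}}{N}\Big).
\end{equation}
In particular, the optimal worst-case rate $R^*_{\mathcal U}(M_{[1:K]})$ equals
\begin{equation}\label{eq:worst}
\RS\triangleq\sum_{i=1}^{\min\{N,K\}}\ \prod_{j=1}^{i}\Big(1-\frac{M_j}{N}\Big).
\end{equation}
\end{theorem}

Since \eqref{eq:perdemand} holds for each $\bd$, it also gives the optimal average rate of this placement for any distribution of the demands.

\head{Comparison with the state-of-the-art:} For $K\le N$, \eqref{eq:worst} is the rate $\sum_{i=1}^KP_i$ of \cite{WLTL}. For equal capacities, \eqref{eq:perdemand} is the decentralized rate of \cite{YMA}. For $N<K$, the rate in \cite[Theorem~1]{AYG} is $R_{\rm GBD}=\min\{R_{\rm CD},R_{\rm RD}\}$, where $R_{\rm RD}=\sum_{i=1}^Np_i$ and
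\[
R_{\rm CD}=\sum_{i=1}^KP_i-P_K\Big[K-N+\sum_{k=N+1}^K(k-N-1)r_k\Big].
\]
We have $P_i=P_K\sum_{t\ge0}e_t(r_{[i+1:K]})$. The bracket above is the sum, over $i\in[N+1:K]$, of the terms $e_0$ and $e_1$ of this expansion. Hence
\begin{align}
R_{\rm CD}-\RS&=P_K\sum_{i=N+1}^{K}\sum_{t\ge2}e_t(r_{[i+1:K]}),\label{eq:gapCD}\\
R_{\rm RD}-\RS&=\sum_{i=2}^Np_i(1-P_{i-1}).\label{eq:gapRD}
\end{align}
Both differences are nonnegative. If $M_1>0$, $N\ge2$ and $K\ge N+3$, both are positive, so that $\RS<R_{\rm GBD}$. If $K\in\{N+1,N+2\}$, then \eqref{eq:gapCD} vanishes, and Theorem~\ref{thm:main} shows that the worst-case GBD rate is optimal for its placement.

\begin{remark}\label{rem:zp}
Theorem~\ref{thm:main} is not obtained by zero-padding the scheme of \cite{YMA}. That scheme sends $\overline{\bigoplus}_{k\in\cV}W_{d_k,\cV\setminus\{k\}}$ for each set $\cV$ containing a leader. By \eqref{eq:lln}, the longest term is the one with $k=\min\cV$, and the sets with minimum $k$ have total rate $P_k$. Removing the sets without a leader leaves
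\[
R_{\rm ZP}(\bd)=\sum_{k=1}^KP_k-\sum_{k\in\cN_L}P_k\prod_{i:\,\ell_i>k}p_{\ell_i}.
\]
This equals $\RS$ if the leaders are $1,\dots,J$, but other demands can cost more. For $N=4$, $K\ge6$ and $\bd^\circ=(1,1,1,2,3,4,\dots,4)$,
\[
R_{\rm ZP}(\bd^\circ)=\RS+P_2p_4p_5(p_3-p_6),
\]
which exceeds the optimal worst-case rate whenever $M_3<M_6$.
\end{remark}

\subsection{MDS-Coded Placement}
The SBD scheme treats the levels separately, so it can also deliver a prescribed fraction of each level. This lets us extend the method of \cite{WU} to distinct capacities while retaining the savings from repeated requests.

\head{Placement phase:} Fix $\theta\ge1$. Each file is encoded by an MDS code of rate $1/\theta$, up to rounding. User $U_k$ independently stores a uniformly random set of coded symbols of each file, with total length at most $q_kF$ bits.

\head{Delivery phase:} A user no longer needs all the coded symbols of its file. The server keeps a fraction of each level and delivers the kept symbols by Algorithm~\ref{alg}. The next theorem is proved in Appendix~\ref{app:mds}.

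\begin{theorem}\label{thm:mds}
Let $\theta\ge1$, $\rho_k=q_k/(\theta-q_k)$ and $\gamma=\theta\prod_{k=1}^K(1-q_k/\theta)$. Let $w_0,\dots,w_{K-1}\in[0,\gamma]$ satisfy
\begin{equation}\label{eq:constraint}
\sum_{t=0}^{K-1}w_t\,e_t(\rho_{[2:K]})\ge p_1 .
\end{equation}
Under the above placement, the rate
\begin{equation}\label{eq:mds}
\sum_{t=0}^{K-1}w_t\sum_{i=1}^{J}e_t(\rho_{[i+1:K]})
\end{equation}
is achievable for every demand combination. In particular, if $1<\theta\le1+P_K$, then the worst-case rate
\begin{equation}\label{eq:theta}
R_\theta=J-\sum_{i=1}^J\sum_{j=1}^iq_j\prod_{l=1}^{j-1}\Big(1-\frac{q_l}{\theta}\Big)
\end{equation}
is achievable, and $R_\theta<\RS$ provided that $J\ge2$ and $M_1>0$.
\end{theorem}

Thus $R_\theta<R_{\rm GBD}$ for all $K>N\ge2$, $M_1>0$ and $1<\theta\le1+P_K$. Given $\theta$, the users need no coordination. However, choosing $\theta$ in this range requires a lower bound on $P_K$ at placement time, whereas Theorem~\ref{thm:main} requires no such knowledge.

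\subsection{Lower Bound on the Delivery Rate}
We now ask whether a different uncoded placement can do better than \eqref{eq:worst}. For a decentralized uncoded placement and a given $F$, let $u_k(z)$ be the probability that $U_k$ does \textit{not} store the library bit in position $z$.

\begin{theorem}\label{thm:lb}
Let $\cP$ be a decentralized uncoded placement that satisfies at least one of the following conditions.
\begin{enumerate}
\item[(a)] For each $F$, the bit positions can be ordered so that $u_1,\dots,u_J$ are all nondecreasing.
\item[(b)] $N\ge2$ and, for each $k\in[1:J]$, the network consisting of two users of capacity $M_k$ has $R^*_{\cP}(M_k,M_k)\le R^*_{\mathcal U}(M_k,M_k)=p_k+p_k^2$.
\end{enumerate}
Then $R^*_{\cP}(M_{[1:K]})\ge\RS$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lb}.
\end{proof}

Condition (a) covers every placement in which users of different capacities rank the bits in the same order of preference. By (b), a decentralized uncoded placement that beats $\mathcal U$ on some network must lose to it on a network of two equal users.

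\begin{remark}
Some condition is needed. Let $N=K=2$, $0<q_1<q_2$ and $q_1+q_2\le1$. Suppose that capacity $M_1$ stores the beginning of each file and capacity $M_2$ stores the end. Sending the uncached parts and one zero-padded XOR takes rate at most $2-2q_1-q_2=\RS-q_1q_2$. Here the capacities serve as user identities, and the placement is in effect centralized.
\end{remark}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} evaluates the rate formulas for $N=4$ and $M_{[1:K]}=(0.4,0.8,1.2,1.6,\dots,1.6)$. The rates of \cite{WLTL} and \cite{AYG} grow as users with the largest capacity join the network, while $\RS$ stays constant. At $K=20$ the reduction from the GBD rate is $15.5\%$.

For the last row we set $w_t=0$ below a threshold level and $w_t=\gamma$ above it, and choose the weight at the threshold so that \eqref{eq:constraint} is an equality. With the fixed value $\theta=1.1$, this choice improves on $\RS$ for $K=6$ and $K=8$, but not for $K=12$ and $K=20$, where a smaller $\theta$ is needed.

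\begin{table}[t]
\centering
\caption{Worst-case rates for $N=4$ and $M_{[1:K]}=(0.4,0.8,1.2,1.6,\dots,1.6)$}\label{tab}
\begin{tabular}{lcccc}
\hline
$K$ & 6 & 8 & 12 & 20\\
\hline
Zero-padded XORs \cite{WLTL} & 2.717 & 2.821 & 2.872 & 2.880\\
GBD \cite{AYG} & 2.426 & 2.508 & 2.737 & 2.872\\
Theorem~\ref{thm:main} & 2.426 & 2.426 & 2.426 & 2.426\\
Theorem~\ref{thm:mds}, $\theta=1.1$ & 2.392 & 2.414 & 2.433 & 2.452\\
\hline
\end{tabular}
\end{table}

For the demand $\bd^\circ$ of Remark~\ref{rem:zp}, the three users with the smallest caches request the same file. For every $K\ge6$, the zero-padded version of \cite{YMA} then uses rate $2.452$, while \eqref{eq:perdemand} gives $1.958$.

\section{Conclusions}\label{sec:conc}
We have found the optimal delivery rate of uniform random placement for arbitrary cache capacities and every demand combination. It equals the rate needed to serve the leaders alone. The worst-case rate remains optimal among the decentralized uncoded placements covered by Theorem~\ref{thm:lb}, and MDS precoding with a suitable code rate lowers it when there are at least two files and two users and no cache is empty. The optimal rate over all placements remains open. Our arrays have exponentially many cells in $K$, and it would also be useful to know how much of the gain survives for short files.

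\appendices

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}
We begin with four properties of the construction.

\textit{(P1) For each $k\in\cG_i$, a codeword of $\mathcal C_i$ is determined by its entries on $\{v:v_k\ne0\}$.} For $k\ne\ell_i$, the elements of $\Omega_{i,s}$ with both $v_k$ and $v_{\ell_i}$ nonzero are counted in both $n_{k,s}$ and $n_{\ell_i,s}$. Counting the others gives
\[
n_{k,s}-n_{\ell_i,s}=(a_k-a_{\ell_i})\,e_{s-1}(a_{\cG_i\setminus\{k,\ell_i\}})\ge0 .
\]
Thus, for every $k\in\cG_i$, the number of given entries in each Reed--Solomon summand is at least its dimension.

\textit{(P2) $E_i^2=E_i$ and $E_iE_j=E_jE_i$. Moreover, $E_iA=0$ if $A$ vanishes on all cells with $x_{\ell_i}\neq0$.} The first and last claims follow from the definition. On each component, $E_i$ and $E_j$ with $i\ne j$ act on different factors of $\FF^{\Omega}=\FF^{\Omega_1}\otimes\cdots\otimes\FF^{\Omega_L}$, so they commute.

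\textit{(P3) $Y_i(x)$ is a function of the entries of $A_i$ on the $i$-line through $x$.} Both $E_i$ and $T_i$ act within $i$-lines.

\textit{(P4) $Y_i$ vanishes outside the cells of weight $t+1$, and its components after the first $h_i$ are zero.} Since $\mathcal C_i$ is a direct sum over weights, $E_i$ preserves the property of vanishing outside the cells of a given weight. It also maps a zero component to a zero component. The shift $T_i$ raises the weight by one and fills only the first $h_i$ components.

\textit{Length of the message.} There are $a_{\ell_i}e_t(a_{\cN_i})$ cells of weight $t+1$ with $x_{\ell_1}=\cdots=x_{\ell_{i-1}}=0$ and $x_{\ell_i}\ne0$. Each contributes $h_i=g/a_{\ell_i}$ symbols, which gives the stated total.

\textit{Every user can reconstruct all of $Y$.} Fix a component $\nu\in[1:g]$, and let $y,y_i\in\FF^\Omega$ be the $\nu$-th components of $Y,Y_i$. Since $h_1\ge\cdots\ge h_L$, the set $\{i:h_i\ge\nu\}$ has the form $[1:i_0]$. By (P4), $y=y_1+\cdots+y_{i_0}$. If $i_0=0$, then $y=0$. Otherwise put
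\[
Q=(I-E_1)\cdots(I-E_{i_0}),
\]
where $I$ is the identity. As $y_i$ lies in the image of $E_i$, (P2) gives $Qy_i=0$ for all $i\le i_0$. Hence $Qy=0$.

Write $y=y'+y''$, where $y''$ agrees with $y$ on the cells with $x_{\ell_1}=\cdots=x_{\ell_{i_0}}=0$ and is zero elsewhere. In any other cell, the least $i$ with $x_{\ell_i}\ne0$ satisfies $i\le i_0$, so $h_i\ge\nu$. If that cell has weight $t+1$, then $y(x)$ is transmitted; if not, $y(x)=0$ by (P4). Thus every user knows $y'$. By (P2), $E_iy''=0$ for all $i\le i_0$, so $Qy''=y''$. Therefore
\[
y''=Qy-Qy'=-Qy',
\]
and every user can compute $y$.

\textit{Decoding.} Let $k\in\cG_i$, and let $x$ be a cell with $x_k\ne0$. For $j\neq i$, every cell on the $j$-line through $x$ has the same nonzero $k$-th coordinate. User $U_k$ therefore knows $A_j$ on that line and, by (P3), computes $Y_j(x)$. Subtracting these values from $Y(x)$, it obtains $Y_i(x)$ for all $x$ with $x_k\ne0$.

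On every $i$-line, each component of $Y_i$ is a codeword of $\mathcal C_i$. By (P1), $U_k$ recovers all of $Y_i$. On the cells with $x_{\ell_i}\ne0$, $Y_i$ agrees with $T_iB_i$. Joining the pieces gives $B_i$ on the cells with $x_{\ell_i}=0$. On the other cells $B_i=A_i-E_iA_i$ is zero, by the definition of $E_i$. So $U_k$ knows all of $B_i$.

It follows that $U_k$ knows $E_iA_i=A_i-B_i$ on the cells with $x_k\ne0$. A second use of (P1) gives all of $E_iA_i$, and hence $A_i=B_i+E_iA_i$.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We state achievability in a form that also serves for Theorem~\ref{thm:mds}.

\begin{proposition}\label{prop}
Fix real numbers $0\le r_1\le\cdots\le r_K$ and $w_0,\dots,w_{K-1}\ge0$. For each $n\in[1:N]$ and $\cV\subsetneq[1:K]$, let $S_{n,\cV}$ be a bit string held by the server and by every user in $\cV$, whose length is known to all. Suppose that
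\[
|S_{n,\cV}|/F\longrightarrow w_{|\cV|}\prod_{k\in\cV}r_k
\]
in probability. For a demand combination $\bd$, put
\[
R_{w,r}(\bd)=\sum_{t=0}^{K-1}w_t\sum_{i=1}^Le_t(r_{\cN_i}).
\]
Then, for every $\varepsilon>0$, a message of $\lfloor(R_{w,r}(\bd)+\varepsilon)F\rfloor$ bits lets every $U_k$ recover all the strings $S_{d_k,\cV}$, with probability tending to one as $F\to\infty$.
\end{proposition}

\begin{proof}
Fix a positive integer $b$ and set $a_k=\lfloor br_k\rfloor+1$. These integers are positive and nondecreasing, and $r_k<a_k/b\le r_k+1/b$. Fix $m$ with $2^m\ge|\Omega|$. For level $t$, let $g_t$ be the least multiple of $a_1\cdots a_K$ such that
\[
mg_t\ge(w_t+1/b)\,b^{-t}F .
\]
If $|\cV|=t$, the cells with support $\cV$ have room for at least
\[
F\,(w_t+1/b)\prod_{k\in\cV}(a_k/b)
\]
bits. The coefficient of $F$ does not depend on $F$ and is strictly larger than $w_t\prod_{k\in\cV}r_k$. With probability tending to one, therefore, every string fits into its cells.

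On this event, fill the unused space with zeros and apply Lemma~\ref{lem:code} to each level, with $g=g_t$. All users decode correctly. For fixed $b$ we have $mg_t=(w_t+1/b)b^{-t}F+O(1)$. Since $e_t$ is homogeneous of degree $t$, the number of transmitted bits is
\[
F\sum_{t=0}^{K-1}(w_t+1/b)\sum_{i=1}^Le_t\big((a/b)_{\cN_i}\big)+O(1).
\]
The coefficient of $F$ tends to $R_{w,r}(\bd)$ as $b\to\infty$. Choose $b$ so that it is below $R_{w,r}(\bd)+\varepsilon/2$, and then let $F\to\infty$.
\end{proof}

By \eqref{eq:lln}, the proposition applies to $S_{n,\cV}=W_{n,\cV}$, with $r_k=q_k/p_k$ and $w_t=P_K$. The subfile $W_{n,[1:K]}$ is already in every cache. Since $1+r_k=1/p_k$, the achieved rate is
\[
\sum_{i=1}^LP_K\prod_{k\in\cN_i}(1+r_k)=\sum_{i=1}^L\prod_{j=1}^ip_{\ell_j}.
\]

The converse is the acyclic argument of \cite{BBJK,WTP,YMA}, which we include for completeness.

\begin{lemma}\label{lem:acyclic}
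Consider a decentralized uncoded placement and a demand combination in which users $k_1,\dots,k_L$ request different files. If a code with a message of $\lfloor(R+\varepsilon)F\rfloor$ bits has error probability at most $\varepsilon$, then
\[
R+(N+1)\varepsilon+\frac1F\ \ge\ \frac1F\sum_{i=1}^L\ \sum_{z\in\mathcal Z_i}\ \prod_{j=1}^iu_{k_j}(z),
\]
where $\mathcal Z_i$ is the set of bit positions of the file requested by $U_{k_i}$.
\end{lemma}

\begin{proof}
Let $\Phi$ denote the random choices of the placement. Let $D$ consist, for all $i\in[1:L]$, of the bits in $\mathcal Z_i$ that are cached by none of $U_{k_1},\dots,U_{k_i}$. Let $D'$ be the rest of the library.

Consider a receiver holding $X$, $D'$ and $\Phi$. Once it has decoded the files of $U_{k_1},\dots,U_{k_{i-1}}$, it knows the cache of $U_{k_i}$, because that cache contains no bit of $D$ from $\mathcal Z_i,\dots,\mathcal Z_L$. It can then run the decoder of $U_{k_i}$. By induction, it recovers $D$ whenever no user fails. Fano's inequality gives $H(D\mid X,D',\Phi)\le1+\varepsilon NF$. Since $\Phi$ is independent of the files,
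\[
\mathbb E|D|=H(D\mid D',\Phi)\le(R+\varepsilon)F+1+\varepsilon NF .
\]
The users fill their caches independently, so $\mathbb E|D|$ is the double sum in the statement.
\end{proof}

Under $\mathcal U$ we have $u_k(z)\ge p_k$ for all $z$. Apply Lemma~\ref{lem:acyclic} with $k_i=\ell_i$, let $F\to\infty$, and then let $\varepsilon\to0$. This proves \eqref{eq:perdemand}.

Finally, $L\le J$ and $\ell_j\ge j$, so $p_{\ell_j}\le p_j$ and \eqref{eq:perdemand} is at most $\sum_{i=1}^JP_i$. Equality holds when $U_1,\dots,U_J$ request different files. This proves \eqref{eq:worst}.\qed

\section{Proof of Theorem~\ref{thm:mds}}\label{app:mds}
Let $\kappa=\lceil\sqrt F\rceil$ and $\beta=\lceil F/\kappa\rceil$, so that $\kappa\beta=F+o(F)$. Pad each file with zeros and view it as $\kappa$ symbols of $\beta$ bits. Encode it with a Reed--Solomon code of length $\lceil\theta\kappa\rceil$ and dimension $\kappa$, which exists for large $F$. User $U_k$ stores a uniformly random set of $\lfloor q_kF/\beta\rfloor$ coded symbols of each file, and so meets its memory constraint.

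As in \eqref{eq:lln}, the number of coded symbols of a file cached by exactly the users in $\cV$, divided by $\kappa$, tends in probability to $\gamma\prod_{k\in\cV}\rho_k$. For $\cV\neq[1:K]$, let $S_{n,\cV}$ consist of the first fraction $w_{|\cV|}/\gamma$ of these symbols, rounded down. Proposition~\ref{prop}, with $\rho_k$ in place of $r_k$, delivers these strings at rate $R_{w,\rho}(\bd)$. The set $[i+1:K]$ indexes the $K-i$ largest of the $\rho_k$, so $e_t(\rho_{\cN_i})\le e_t(\rho_{[i+1:K]})$. As $L\le J$, the rate is at most \eqref{eq:mds}.

User $U_k$ now holds its cached symbols and the symbols in $S_{d_k,\cV}$ for all $\cV\not\ni k$. These are distinct coded symbols of its file. Their number, divided by $\kappa$, tends in probability to
\begin{multline*}
q_k+\sum_{t=0}^{K-1}w_te_t(\rho_{[1:K]\setminus\{k\}})\\
=\theta-\sum_{t=0}^{K-1}(\gamma-w_t)\,e_t(\rho_{[1:K]\setminus\{k\}}),
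\end{multline*}
where we used $\gamma\prod_{j\ne k}(1+\rho_j)=\theta-q_k$. The right-hand side is smallest for $k=1$, and for $k=1$ the left-hand side is at least $1$ by \eqref{eq:constraint}. Hence, for any $\delta>0$, with probability tending to one every user holds at least $(1-\delta)\kappa$ distinct coded symbols. The server sends each user enough further symbols to reach $\kappa$, at an extra rate of at most $K\delta+o(1)$. Every user then decodes its file. Since $\delta$ is arbitrary, \eqref{eq:mds} is achievable.

Now let $1<\theta\le1+P_K$. Then $\gamma\ge P_K\ge\theta-1$, so we may take $w_0=\gamma-(\theta-1)$ and $w_t=\gamma$ for $t\ge1$. The left-hand side of \eqref{eq:constraint} equals $(\theta-q_1)-(\theta-1)=p_1$. The rate \eqref{eq:mds} becomes
\[
\sum_{i=1}^J\Big[1-\theta\Big(1-\prod_{j=1}^i\big(1-q_j/\theta\big)\Big)\Big],
\]
which telescopes to \eqref{eq:theta}. At $\theta=1$ this expression equals $\RS$. Each product in \eqref{eq:theta} is nondecreasing in $\theta$. If $J\ge2$ and $q_1>0$, the term with $i=j=2$, namely $q_2(1-q_1/\theta)$, is strictly increasing. Thus $R_\theta<\RS$.\qed

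\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
Write $\langle f\rangle$ for the mean of a function $f$ over the $NF$ bit positions. The memory constraint gives $\langle u_k\rangle\ge p_k$.

Consider the $N$ demand combinations with $d_k\equiv k+s\pmod N$, for $s\in[0:N-1]$. In each of them $U_1,\dots,U_J$ request different files, and each user requests every file once as $s$ varies. Apply Lemma~\ref{lem:acyclic} with $k_i=i$ and average over $s$. Letting $F\to\infty$ and then $\varepsilon\to0$ gives
\begin{equation}\label{eq:avg}
R^*_{\cP}(M_{[1:K]})\ge\limsup_{F\to\infty}\sum_{i=1}^J\langle u_1\cdots u_i\rangle .
\end{equation}

Suppose that (a) holds. If $f$ and $f'$ are nondecreasing in the same order, then $\langle ff'\rangle\ge\langle f\rangle\langle f'\rangle$. This is Chebyshev's sum inequality, obtained by averaging $(f(z)-f(z'))(f'(z)-f'(z'))\ge0$ over all pairs $z,z'$. Products of nonnegative nondecreasing functions are nondecreasing, so induction gives $\langle u_1\cdots u_i\rangle\ge P_i$. The claim follows from \eqref{eq:avg}.

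Suppose that (b) holds, and let $k\in[1:J]$. Applying \eqref{eq:avg} to the network of two users of capacity $M_k$ gives
\[
\limsup_{F\to\infty}\big(\langle u_k\rangle+\langle u_k^2\rangle\big)\le p_k+p_k^2 .
\]
Using $\langle u_k\rangle\ge p_k$ twice,
\[
\langle(u_k-p_k)^2\rangle\le\langle u_k^2\rangle-p_k^2\le\langle u_k\rangle+\langle u_k^2\rangle-p_k-p_k^2 .
\]
Hence $\langle(u_k-p_k)^2\rangle\to0$, and so $\langle|u_k-p_k|\rangle\to0$. All the $u_j$ and $p_j$ lie in $[0,1]$, so $|u_1\cdots u_i-P_i|\le\sum_{j\le i}|u_j-p_j|$. Therefore $\langle u_1\cdots u_i\rangle\to P_i$ for each $i\le J$, and \eqref{eq:avg} completes the proof.\qed

\end{document}
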